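\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesubsectiondis{\thesubsection}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A short proof of spectral-zero interlacing in strictly passive state-space symmetric MIMO systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stable, strictly passive MIMO system with a controllable symmetric state-space realization. Kumar and Belur proved that its spectral zeros are real, and that the $i$-th stable spectral zero lies strictly between the $i$-th system-pole and the $i$-th system-zero. Thus, if the poles and zeros interlace, then all three families do.

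This paper gives a short, self-contained proof of their theorem. Negating one block row of the Hamiltonian pencil makes it symmetric, and completing a square shows that one of its eigenvalues changes sign between the $i$-th pole and the $i$-th zero. The resulting $n$ roots and their mirror images are all the spectral zeros. Realness, location and strictness come from this single argument, which needs no matrix square roots, no eigenvalue inequalities for products, and no equality case of Weyl's inequalities.
\end{abstract}

\begin{IEEEkeywords}
spectral zeros, zeros interlacing poles (ZIP), symmetric state-space realization, Hamiltonian matrix, passive MIMO systems
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The poles and zeros of an RC or RL one-port alternate along the real axis. A passive system with transfer matrix $G(s)$ also has spectral zeros, the zeros of $G(s)+G(-s)^T$. These are the exponents of its optimal charging and discharging trajectories, so those trajectories are free of oscillation when the spectral zeros are real. For strictly passive systems with a symmetric state-space realization, Kumar and Belur \cite{KB} showed that the spectral zeros are real and located them among the poles and zeros. This paper proves their theorem by a shorter route.

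\subsection{Background and related work}\label{subsec:background}

Symmetric realizations, and SISO systems with zeros interlacing poles (ZIP), are studied in \cite{Willems,SM,LST}. The MIMO theorem considered here consists of Theorems 5.3, 5.9 and 5.10 of \cite{KB}.\footnote{Numbering and comparisons refer to the arXiv version of \cite{KB}. The text of the journal version was not consulted.} Its proof there has three stages. First, the Hamiltonian matrix is transformed and squared, and a block of the square is symmetrized by a matrix square root. This gives realness. Next, Weyl's inequalities and their equality case give a lemma on sums of symmetric matrices. Finally, two square-root similarities turn this into a lemma comparing the eigenvalues of $P^2$, $P(P+M)$ and $(P+M)^2$. The SISO case is proved separately in \cite[Theorem 4.2]{KB}, using a lemma on realness and sign changes of a scalar polynomial. We know of no other proof of the MIMO theorem in the literature.

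The Hamiltonian matrix of these systems has the block form familiar from linear response theory \cite{Thouless,BaiLi}. In that setting the reduction to a matrix product is standard. So is the symmetrization by negating a block row, from which realness follows by simultaneous diagonalization; see \cite[Section 2.1]{Shao}. The non-strict interlacing inequalities can also be deduced from the monotonicity principle for symplectic eigenvalues \cite{BJ}, which is a more general comparison theorem. We use neither simultaneous diagonalization nor that principle.

Our proof borrows three ideas. The symmetrization is the one just mentioned. Finding the eigenvalues of a symmetric matrix function as roots of its ordered eigenvalues is a standard method \cite{KV,LV}. The use of sign changes between a pole and a zero, and of controllability for strictness, comes from \cite{KB}. What we add is the identity \eqref{eq:plus} below and a choice of test subspaces, which let the sign-change argument work for MIMO systems and make a separate proof of realness unnecessary.

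\subsection{A first-order RC network: example}\label{subsec:first}

Let $G(s)=(s-z)/(s-p)$ with $z<p<0$, the impedance of a resistor in series with a parallel RC pair. Put $S=(p+z)/2$ and $N=(p-z)/2$. The spectral zeros $\pm\sqrt{pz}$ are the points at which
\[
\begin{bmatrix} S-s & N\\ N & S+s\end{bmatrix}
\]
is singular. The larger eigenvalue of this symmetric matrix is $S+\sqrt{s^2+N^2}$. It is positive at $s=z$ and negative at $s=p$, so it vanishes in between. For a system of order $n$, we shall see that each of the $n$ larger eigenvalues of the corresponding block matrix behaves in this way.

\subsection{Contributions of the paper}

The interlacing statements are due to \cite{KB}. The contribution is their proof.
\begin{itemize}
\item Theorem~\ref{thm:main} gives realness and strict interlacing together, for stable, strictly passive systems with a controllable symmetric realization. One argument covers $B=C^T$ and $B=-C^T$, and allows repeated poles, zeros and spectral zeros.
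\item Beyond standard facts on passivity and controllability, the proof needs only the spectral theorem for symmetric matrices and the intermediate value theorem.
\item The sufficient condition for ZIP \cite[Theorem 5.6]{KB} and the SISO theorem \cite[Theorem 4.2]{KB} follow as Corollaries~\ref{cor:gap} and~\ref{cor:siso}.
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves the theorem and its corollaries. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\Sigma$ be a system with $n$ states, $m$ inputs and $m$ outputs, with real realization $(A,B,C,D)$ and transfer matrix $G(s)=C(sI-A)^{-1}B+D$.

\subsection{Symmetric realizations and strict passivity}

The realization is \emph{symmetric} if
\[
A=A^T,\quad D=D^T,\quad C=\epsilon B^T \text{ with } \epsilon\in\{1,-1\}.
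\]
We assume that $(A,B)$ is controllable. By symmetry, the realization is then observable too, and hence minimal.

The system is \emph{strictly passive} if $G-\delta I$ is positive real for some $\delta>0$. As in \cite[Section 2]{KB}, we take this to include stability: there is no pole on the imaginary axis. Remark~\ref{rem:weak} treats a pole at the origin.

Write $A_Y:=A-BD^{-1}C$ for the state matrix of the inverse system. Under the above assumptions,
\begin{equation}\label{eq:signs}
D>0,\qquad A<0,\qquad A_Y<0 .
\end{equation}
Indeed, $A<0$ by minimality and stability. For real $s\geqslant0$ we have $G(s)\geqslant\delta I$, and $s\to\infty$ gives $D>0$. Finally, $A_Y$ is symmetric, and
$\det(sI-A_Y)=\det(sI-A)\det G(s)/\det D$
is nonzero for $s\geqslant 0$.

\subsection{System-poles, system-zeros and spectral zeros}

The \emph{system-poles} $p_1\leqslant\dots\leqslant p_n$ are the eigenvalues of $A$. The \emph{system-zeros} $z_1\leqslant\dots\leqslant z_n$ are those of $A_Y$. The \emph{spectral zeros} are the $2n$ eigenvalues, counted with multiplicity, of the Hamiltonian matrix
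\[
H=\begin{bmatrix} A-BRC & BRB^T\\ -C^TRC & -(A-BRC)^T\end{bmatrix},
\]
where $R=(D+D^T)^{-1}$. Those with negative real part are called \emph{stable}. The system has the \emph{ZIP property} if
\[
z_1<p_1<\dots<z_n<p_n \ \text{ or }\ p_1<z_1<\dots<p_n<z_n .
\]

\subsection{Ordered eigenvalues}

For a real symmetric $r\times r$ matrix $X$, denote the eigenvalues by $\lambda_1(X)\leqslant\dots\leqslant\lambda_r(X)$. ``First'' and ``last'' eigenvectors refer to an orthonormal eigenbasis in this order. The following textbook facts \cite[Chapter 4]{HJ} are proved for completeness.

\begin{lemma}\label{lem:test}
Let $X$ and $Y$ be real symmetric $r\times r$ matrices.
\begin{enumerate}
\item If $v^TXv$ is negative definite on a subspace of dimension $k$, then $\lambda_k(X)<0$. If it is positive definite on a subspace of dimension $r-k+1$, then $\lambda_k(X)>0$.
\item $|\lambda_k(X)-\lambda_k(Y)|\leqslant\|X-Y\|_2$. In particular, $\lambda_k$ is continuous.
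\end{enumerate}
\end{lemma}

\begin{proof}
A $k$-dimensional subspace contains a unit vector $v$ orthogonal to the first $k-1$ eigenvectors of $X$, and then $\lambda_k(X)\leqslant v^TXv$. This proves the first claim of Statement~1. The second follows on replacing $X$ by $-X$. For $t>\lambda_k(Y)+\|X-Y\|_2$, the form of $X-tI$ is negative definite on the span of the first $k$ eigenvectors of $Y$, so $\lambda_k(X)<t$. Exchanging $X$ and $Y$ completes Statement~2.
\end{proof}

\section{Interlacing of spectral zeros in MIMO systems}\label{sec:main}

We first choose notation in which the sign $\epsilon$ disappears. Put
\[
N:=\tfrac12BD^{-1}B^T,\quad S:=A-\epsilon N,\quad A_\pm:=S\pm N .
\]
Then
\begin{equation}\label{eq:H}
H=\begin{bmatrix} S&N\\-N&-S\end{bmatrix}.
\end{equation}
The pair $(A_-,A_+)$ is $(A_Y,A)$ if $\epsilon=1$, and $(A,A_Y)$ if $\epsilon=-1$. By \eqref{eq:signs}, $N\geqslant0$ and $A_+<0$. Moreover,
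\begin{equation}\label{eq:pbh}
x^TNx>0\ \text{ for every eigenvector $x$ of $A_+$ or $A_-$.}
\end{equation}
Otherwise $B^Tx=0$, and so $A_\pm x=Ax$. Then $x$ is an eigenvector of $A$ orthogonal to the columns of every $A^kB$, which contradicts controllability.

\begin{theo}[Kumar and Belur \cite{KB}]\label{thm:main}
Let $\Sigma$ be a stable, strictly passive system with a controllable symmetric realization. Then the following hold.
\begin{enumerate}
\item All spectral zeros are real. They are $\pm\mu_1,\dots,\pm\mu_n$, with $\mu_1\leqslant\dots\leqslant\mu_n<0$.
\item For each $i=1,\dots,n$,
\[
\begin{array}{ll}
z_i<\mu_i<p_i & \text{if } B=C^T,\\
p_i<\mu_i<z_i & \text{if } B=-C^T.
\end{array}
\]
\item If $\Sigma$ has the ZIP property, then in these two cases, respectively,
\begin{gather*}
z_1<\mu_1<p_1<z_2<\dots<z_n<\mu_n<p_n,\\
p_1<\mu_1<z_1<p_2<\dots<p_n<\mu_n<z_n.
\end{gather*}
\end{enumerate}
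\end{theo}

\begin{proof}
Let $a_i:=\lambda_i(A_-)$ and $b_i:=\lambda_i(A_+)<0$. In both cases, Statement~2 reads $a_i<\mu_i<b_i$. For real $s$, negating the second block row of $H-sI$ gives the symmetric matrix
\[
L(s):=\begin{bmatrix} S-sI&N\\ N&S+sI\end{bmatrix},
\]
which has the same kernel as $H-sI$. Its quadratic form $q_s$ satisfies
\begin{align}
q_s(x,0)&=x^T(A_--sI)x+x^TNx,\label{eq:minus}\\
q_s(x,y)&=x^T(A_+-sI)x+y^T(A_++sI)y\nonumber\\
&\qquad-(x-y)^TN(x-y).\label{eq:plus}
\end{align}
For $i=1,\dots,n$, consider the continuous function
\[
f_i(s):=\lambda_{n+i}(L(s)).
\]

\emph{$f_i(s)>0$ for $s\leqslant a_i$.} Let $x\neq0$ lie in the span of the last $n-i+1$ eigenvectors of $A_-$. Both terms of \eqref{eq:minus} are nonnegative. The first vanishes only if $A_-x=sx$, and then the second is positive by \eqref{eq:pbh}. So $q_s$ is positive definite on a subspace of dimension $n-i+1$, and Lemma~\ref{lem:test} gives the claim.

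\emph{$f_i(b_i)<0$.} Let $x$ lie in the span of the first $i$ eigenvectors of $A_+$, and let $y\in\R^n$. At $s=b_i$ all three terms of \eqref{eq:plus} are nonpositive, the second because $A_++b_iI<0$. If all three vanish, then $y=0$, $A_+x=b_ix$ and $x^TNx=0$, whence $x=0$ by \eqref{eq:pbh}. So $q_{b_i}$ is negative definite on a subspace of dimension $n+i$, and Lemma~\ref{lem:test} gives the claim.

It follows that $a_i<b_i$ and that $f_i$ has a root $\mu_i\in(a_i,b_i)$.

\emph{These roots give all the spectral zeros.} If a number $\mu$ occurs $k$ times among $\mu_1,\dots,\mu_n$, then $k$ eigenvalues of the symmetric matrix $L(\mu)$ vanish. Hence $H$ has $k$ independent eigenvectors for $\mu$. By \eqref{eq:H}, the swap $(x,y)\mapsto(y,x)$ turns them into eigenvectors for $-\mu$. Since every $\mu_i$ is negative, $\pm\mu_1,\dots,\pm\mu_n$ account for all $2n$ eigenvalues of $H$.

At least $i$ of the roots lie below $b_i$, and at least $n-i+1$ lie above $a_i$. So $a_i<\mu_i<b_i$ still holds after the roots are sorted. This proves Statements~1 and~2. Statement~3 is Statement~2 inserted into the ZIP ordering.
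\end{proof}

\begin{remark}\label{rem:weak}
The proof used only \eqref{eq:H}, \eqref{eq:pbh}, $N\geqslant0$ and $A_+<0$. Suppose that a symmetric realization satisfies merely $D>0$, $A\leqslant0$ and $A_Y\leqslant0$, so that it may be uncontrollable or have a pole at the origin. For $t>0$, the matrices $S-2tI$ and $N+tI$, in place of $S$ and $N$, have all the properties used. Letting $t\to0$ shows that $H$ still has real eigenvalues $\pm\mu_i$, with $a_i\leqslant\mu_i\leqslant b_i$.
\end{remark}

The next result gives a condition under which Statement~3 applies.

\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{thm:main}, suppose that
$p_{i+1}-p_i>\lambda_{\max}(BD^{-1}B^T)$ for $i=1,\dots,n-1$.
Then $\Sigma$ has the ZIP property, and hence its poles, zeros and stable spectral zeros interlace strictly.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:test},
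\[
0<\epsilon(p_i-z_i)\leqslant\|A-A_Y\|_2=\lambda_{\max}(BD^{-1}B^T).
\]
So all zeros are displaced from their poles in the same direction, each by less than the smallest gap between poles.
\end{proof}

In particular, if the poles are distinct and $D$ is replaced by $\eta D$, then interlacing holds for all sufficiently large $\eta$. This is \cite[Lemmas 5.7 and 5.8]{KB}.

\begin{corollary}\label{cor:siso}
A stable, strictly passive SISO system with the ZIP property has only real spectral zeros. Its stable spectral zeros interlace its poles and zeros as in Statement~3 of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
We use the usual diagonal realization \cite{Willems,SM}. The residue of $G$ at $p_k$ is
\[
g_k=D\,(p_k-z_k)\prod_{j\neq k}\frac{p_k-z_j}{p_k-p_j}.
\]
By ZIP, every fraction is positive and the numbers $p_k-z_k$ have a common sign $\epsilon$. Hence $A=\diag(p_1,\dots,p_n)$, $B=[\,|g_1|^{1/2}\ \cdots\ |g_n|^{1/2}]^T$, $C=\epsilon B^T$ and $D$ form a controllable symmetric realization. Theorem~\ref{thm:main} applies.
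\end{proof}

\section{Examples}\label{sec:examples}

The first example shows why the proof follows individual eigenvalues of $L(s)$ rather than its determinant.

\begin{example}[A repeated spectral zero]
Take $A=\diag(-1,-2)$, $B=C^T=\diag(\sqrt5,1)$ and $D=I$, so that
\[
G(s)=\diag\Big(\frac{s+6}{s+1},\ \frac{s+3}{s+2}\Big).
\]
Here $(z_1,z_2)=(-6,-3)$ and $(p_1,p_2)=(-2,-1)$, so ZIP fails. The polynomial $\det(sI-H)=(s^2-6)^2$ never changes sign, and the scalar sign-change argument detects nothing. However, $f_1$ and $f_2$ are the smaller and the larger of
\[
-\tfrac72+\sqrt{s^2+\tfrac{25}4}\quad\text{and}\quad-\tfrac52+\sqrt{s^2+\tfrac14},
\]
and both change sign at $s=-\sqrt6$. Thus $\mu_1=\mu_2=-\sqrt6$, which lies in both $(z_1,p_1)$ and $(z_2,p_2)$.
\end{example}

\begin{example}[A pole at the origin]
For $G(s)=1+1/s$, the function $G-1$ is positive real, but the system is not stable. With $A=0$ and $B=C=D=1$, we get $S=-\frac12$, $N=\frac12$ and $H^2=0$. Hence $z_1=-1$ and $\mu_1=p_1=0$. The non-strict inequalities of Remark~\ref{rem:weak} hold, while the strict ones fail. So stability cannot be dropped from Theorem~\ref{thm:main}.
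\end{example}

\section{Concluding remarks}\label{sec:conclusion}

For stable, strictly passive systems with a controllable symmetric realization, we proved realness and interlacing of the spectral zeros from the two expressions \eqref{eq:minus} and \eqref{eq:plus} for one quadratic form. Stability fixes the sign of the middle term in \eqref{eq:plus}, controllability makes the sign changes strict, and counting shows that no eigenvalue of $H$ is left over to be nonreal. The SISO theorem is a special case.

The counting step works because the $n$ roots found are all negative, and so distinct from their mirror images. It would be interesting to know how many real spectral zeros the same method can guarantee for reciprocal networks that contain both capacitors and inductors.

\end{document}
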